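# Strong Converse for Information Locking: The Strong Locking Capacity of a Finite-Dimensional Channel Is Its Quantum Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong converses for privacy amplification and wiretap coding show that an eavesdropper's quantum state becomes highly correlated with the secret. They do not show that she can read the secret, because a short shared key can lock information against every measurement. We determine the rate that can be locked with a sublinear key when the eavesdropper holds the channel input. For every finite-dimensional channel, this strong locking capacity equals the quantum capacity. Above it, the decoding error and the measured leakage asymptotically sum to at least one. The same holds when the receiver's output is obtained from the eavesdropper's by a channel whose complementary channel is injective. Consequently, the weak locking capacity vanishes in the interior of the set of finite-dimensional antidegradable channels, and for erasure channels with erasure probability above one half. For the pure-loss channel with a mean photon constraint, the strong locking capacity again equals the quantum capacity, and the weak locking capacity vanishes at transmissivity below one half. The attack is an iterated pretty good measurement, and we bound the information it destroys by a coherent information.

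## 1. Introduction

*Privacy amplification* and *wiretap coding* aim to give Alice and Bob a string about which an eavesdropper, Eve, knows nothing. Shen, Gao, and Cheng [1] proved strong converses for both tasks against quantum side information, for strongly 2-universal hashing and random codes. Beyond the threshold rate, the trace distance between the real and ideal states tends to one. Their proof uses a pretty good measurement that acts on Eve's system *and on the secret*.

Eve does not hold the secret, so this leaves open whether she can learn it. The difference can be extreme [3, 4]. Over a noiseless channel, a very short key can *lock* a long message, so that no measurement reveals it although the trace distance is nearly one [5]. Lloyd [8] and Guha *et al.* [6] asked how much can be locked over a noisy channel. We answer this question when Eve's view is better than Bob's, in a sense defined below.

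Let $\mathcal N_B:A\to B$ and $\mathcal N_E:A\to E$ be the channels to Bob and Eve. In a *protocol* of blocklength $n$, Alice prepares a state $\rho_{MWKA^n}$. The secret $M\in\mathcal M$ and the public message $W$ are classical with finite alphabets. The finite-dimensional system $K$ is given to Bob alone, and may be a pre-shared key or half of an entangled state. Bob measures $WKB^n$ and guesses $M$ with error probability $\varepsilon_{\rm dec}$. Eve knows the protocol and makes any measurement on $WE^n$, with outcome $Y$. The security criterion is

$$
\varepsilon_{\rm leak}:=\sup_{\text{measurements}}\ \frac12\Big\|p_{MY}-\frac{1}{|\mathcal M|}\times p_Y\Big\|_1 .
$$

The *locking capacity* $L(\mathcal N_B,\mathcal N_E)$ is the supremum of the rates $R=\lim\frac1n\log|\mathcal M|$ attainable with $\log\dim K=o(n)$ and $\varepsilon_{\rm dec},\varepsilon_{\rm leak}\to0$. For a channel $\mathcal N$ with complementary channel $\mathcal N^c$, the *strong* and *weak* locking capacities [6, 7] are

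$$
L_{\rm s}(\mathcal N):=L(\mathcal N,\mathrm{id}),\qquad L_{\rm w}(\mathcal N):=L(\mathcal N,\mathcal N^c).
$$

The original definitions have no public message. The capacities found below are the same with or without it.

**Definition (Domination).** Eve *dominates* Bob if $\mathcal N_B=\mathcal D\circ\mathcal N_E$ for a channel $\mathcal D$, and at least one of the following holds:

- (a) $\mathcal N_E$ is the identity channel;
- (b) the complementary channel $\mathcal D^c$ is injective as a linear map.

Condition (a) places no restriction on $\mathcal N_B$. Condition (b) holds, for example, if $\mathcal D$ discards its input with any positive probability.

Our main result (Theorem 2) concerns finite-dimensional channels for which Eve dominates Bob. Let $Q$ be the quantum capacity of $\mathcal N_B$. For protocols of rate $R$ with $\log\dim K=o(n)$,

$$
\begin{cases}
\varepsilon_{\rm dec}+\varepsilon_{\rm leak}\to0\ \text{ for suitable protocols}, & R<Q,\\[2pt]
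\liminf\limits_{n\to\infty}\,(\varepsilon_{\rm dec}+\varepsilon_{\rm leak})\ge1\ \text{ for all protocols}, & R>Q .
\end{cases}
$$

The first line is known [6], and the second is proved here. In particular (Theorem 8), every finite-dimensional channel satisfies

$$
L_{\rm s}(\mathcal N)=Q(\mathcal N).
$$

The same method gives an inequality for arbitrary ensembles and every blocklength (Theorem 1). Under the same assumptions on the channels, for each $\epsilon>0$ there is a $\delta>0$ such that

$$
I(X:E^n)-I(X:B^n)\le\delta n\quad\Longrightarrow\quad I(X:E^n)-I_{\rm acc}(X:E^n)\le n(Q+\epsilon).
$$

Thus, if the Holevo information survives the noise, all but about $nQ$ of it is accessible.

The results apply to weak locking over antidegradable channels (Corollary 9), and to privacy amplification and classical-quantum wiretap coding under condition (b) (Corollary 10). The inequality also extends to the pure-loss channel with a mean photon constraint (Theorem 11).

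After a comparison with earlier work, Section 2 fixes notation and states the results we cite. Section 3 proves the two main theorems, Sections 4–6 give the applications, and Section 7 concludes. Three auxiliary lemmas are proved in Appendix A.

### 1.1. Comparison with earlier results

For the trace-distance criterion, Regula and Cheng [2] showed that the exponent of [1] is exact for 2-universal hashing. Exponential strong converses for the private capacity were proved in [11, 12]. These results do not bound locking capacities, since the measured criterion is weaker. Salzmann and Datta [10] turned a strong converse into a guessing attack, but their eavesdropper is given extra information about the message.

Guha *et al.* [6] proved $Q\le L_{\rm s}\le L_{\rm w}$ and showed that both locking capacities vanish for entanglement-breaking channels. They also bounded $L_{\rm w}$ by the regularization of $\max\,[I(X:B)-I_{\rm acc}(X:E)]$. Remark 4.1 shows that this bound is not tight. Their security criterion is stricter than ours, so our converses apply to it as well.

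We use the criterion of Winter [7]. He recorded as unknown the relation between $L_{\rm s}$ and the private capacity $P$. Theorem 8 gives $L_{\rm s}=Q\le P$ in finite dimensions. He also found symmetric channels with $L_{\rm w}>0=Q$. Hence $\mathcal N_B=\mathcal D\circ\mathcal N_E$ alone, without (a) or (b), is not enough for our theorems.

Lupo and Lloyd [9] generate locked key at rates near the classical capacity, assuming that Eve must measure before the error-correcting message is sent. Here she may wait for it.

Several ingredients of our proofs come from earlier work.

- The exact case $\delta=0$ of Theorem 1 under (a) follows from the Koashi–Imoto theorem [17]. The difficulty is that a deficit $\delta n$ guarantees only an exponentially small recovery fidelity.
- We use the universal recovery map of [13]. Recovery maps were iterated for another purpose by Li and Winter [14].
- The greedy conditioning in Lemma 3 follows Qi and Ranard [15].
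- The telescoping in Lemma 5 is that of Leung and Smith [16].
- Lemma 6 adapts the polynomial approximation of the channel's image projector used by Beigi and Tomamichel [11].

## 2. Notation and Information Quantities

Logarithms are natural, $[n]=\{1,\dots,n\}$, and classical alphabets are finite. We write $H$ for von Neumann entropy and $I$ for mutual information. The *accessible information* $I_{\rm acc}(X:E)$ is the supremum of $I(X:Y)$ over measurements on $E$ with outcome $Y$. For $T\subseteq[n]$, $G_T$ denotes the systems $G_i$ with $i\in T$.

We work in two settings.

- **Finite setting.** The systems $A,B,E$ are finite-dimensional, Eve dominates Bob, and $Q$ is the quantum capacity of $\mathcal N_B$.
- **Optical setting.** The channels $\mathcal N_B,\mathcal N_E$ are single-mode pure-loss channels with transmissivities $\eta_B<\eta_E\le1$. A photon budget $N<\infty$ is fixed, and
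$$
Q:=\max\{0,\ g(\eta_BN)-g((1-\eta_B)N)\},\qquad g(x):=(x+1)\log(x+1)-x\log x .
$$

In the optical setting, $\mathcal D^c$ is a pure-loss channel of transmissivity $1-\eta_B/\eta_E>0$. It rescales characteristic functions and multiplies them by a Gaussian. It is therefore injective on trace-class operators, and (b) holds.

An optical state on $n$ sites is *admissible* if it is supported on finitely many Fock states and has mean total photon number at most $nN$. In the finite setting, every state is admissible and all photon numbers are read as zero.

Choose Stinespring isometries $V_E:A\to EF$ of $\mathcal N_E$ and $U:E\to BG$ of $\mathcal D$. Under (a) we take $F$ trivial, and in the optical setting we take beam splitters. Put

$$
V:=(U\otimes1_F)V_E,\qquad\Pi:=VV^\dagger .
$$

Then $V$ dilates $\mathcal N_B$ with environment $GF$. Eve can apply $U$ herself, so we may assume that she holds $B^nG^n$. The *number of defects* of a state $\tau$ on $B^nG^nF^n$ is

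$$
\operatorname{def}(\tau):=\sum_{i=1}^n\operatorname{Tr}[\tau(1-\Pi_i)].
$$

We argue along sequences of instances with fixed channels. A quantity is $o(n)$ if its ratio to $n$ tends to zero along the sequence. In Lemmas 3–5 and the proof of Theorem 1, $n$ need not tend to infinity.

Besides standard entropy inequalities, we use three known results.

**Universal recovery** [13]. Let $\omega_{XC}=\sum_x|x\rangle\langle x|\otimes\omega_C^x$, with subnormalized $\omega^x_C$. Define an instrument on $C$ with outcome $X'$ by

$$
\mathcal P(\xi):=\sum_x|x\rangle\langle x|_{X'}\otimes\int_{\mathbb R}\frac{\pi\,dt}{2(\cosh\pi t+1)}\,L_{x,t}\,\xi\,L_{x,t}^\dagger,
\qquad L_{x,t}:=(\omega_C^x)^{\frac{1+it}2}\,\omega_C^{-\frac{1+it}2}.
$$

Powers are taken on supports, and $\mathcal P$ is completed arbitrarily off the support of $\omega_C$. This is a rotated pretty good measurement. Identifying $X'$ with $X$, we have $\mathcal P(\omega_C)=\omega_{XC}$, and *every* extension $\omega_{XCG}$ satisfies

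$$
\|\mathcal P(\omega_{CG})-\omega_{XCG}\|_1\le2\sqrt{I(X:G|C)_\omega}. \tag{2.1}
$$

The operators $L_{x,t}$ are block diagonal in any classical register of $C$, so such a register is left unchanged.

**Continuity** [18]. Let $Z$ be one of the one-site systems $B$, $G$, or $GF$. Then $H(Z|C)$ is uniformly continuous in trace norm, uniformly in the system $C$, on states with bounded mean photon number in $Z$. Moreover, $|H(Z|C)|\le H(Z)$, which grows at most logarithmically with the photon number. Hence for every $\theta>0$ there is a $c_\theta$ such that

$$
|H(Z|C)_\alpha-H(Z|C)_\beta|\le\theta(1+e)+c_\theta\|\alpha-\beta\|_1 \tag{2.2}
$$

whenever both states have mean photon number at most $e$ in $Z$.

We will sum (2.2) over the sites. If the photon numbers sum to $O(n)$ and the distances sum to $o(n)$, then the entropy differences sum to $o(n)$. Similarly, the bound $H(Z)\le\theta e+c_\theta$ gives, for admissible states,

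$$
H(B^nG_T)=O(n),\qquad\text{and}\qquad H(G_T)=o(n)\ \text{ if }|T|=o(n). \tag{2.3}
$$

**Coherent information** [19, 20]. In the finite setting, the coherent information of any input to $\mathcal N_B^{\otimes n}$ is at most $nQ$. In the optical setting this holds for inputs with mean photon number at most $nN$, and $Q$ is concave and nondecreasing in $N$. So if $\tau$ is admissible, is classical on a register $Z$, and has no defects, then

$$
H(B^n|Z)_\tau-H(G^nF^n|Z)_\tau\le nQ. \tag{2.4}
$$

## 3. Strong Converse for Information Locking

**Theorem 1 (Accessible information bound).** *Fix the finite or the optical setting. For every $\epsilon>0$ there is a $\delta>0$ with the following property. For every $n$ and every admissible state $\rho_{XWA^n}$ that is classical on $XW$, if*

$$
I(X:WE^n)-I(X:WB^n)\le\delta n,
$$

*then*

$$
I_{\rm acc}(X:WE^n)\ge I(X:WE^n)-n(Q+\epsilon).
$$

In finite dimensions we obtain an attack that succeeds essentially whenever Bob's decoder does.

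**Theorem 2 (Strong converse).** *In the finite setting, consider protocols with $n\to\infty$, $\log|\mathcal M|=O(n)$, and $\log\dim K=o(n)$. For every $r>Q$, Eve has a measurement that outputs a list of at most $\mathrm e^{nr}$ values which contains $M$ with probability at least $1-\varepsilon_{\rm dec}-o(1)$.*

*In particular, if $\frac1n\log|\mathcal M|\to R>Q$, then*

$$
\liminf_{n\to\infty}\,(\varepsilon_{\rm dec}+\varepsilon_{\rm leak})\ge1 .
$$

Both proofs rest on three lemmas, which hold in either setting. The first constructs Eve's measurement. Afterwards, the measured system holds almost no further information about $X$, yet almost every single site looks unchanged.

**Lemma 3 (Iterated pretty good measurement).** *Let $\omega_{XYB^nG^nF^n}$ be admissible states, classical on $XY$, with $I(X:G^n|YB^n)_\omega=o(n)$. There are sets $T\subseteq[n]$ with $|T|=o(n)$, and instruments on $S:=B^nG_T$ controlled by $Y$ and with outcome $Y'$, whose resulting states $\tau$ satisfy:*

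1. $\tau_{YS}=\omega_{YS}$;
2. $\sum_i\|\tau_{B_iG_i}-\omega_{B_iG_i}\|_1=o(n)$;
3. $I(X:S|YY')_\tau=o(n)$.

*Proof.* Write $I(X:G^n|YB^n)_\omega=\delta n$. Starting from $T=\emptyset$, add a site $i\notin T$ whenever $I(X:G_i|YB^nG_T)>\sqrt\delta$. By the chain rule this stops with $|T|\le\sqrt\delta\,n$. At that point,

$$
I(X:G_i|YS)_\omega\le\sqrt\delta\qquad\text{for all }i\notin T. \tag{3.1}
$$

Set $\omega^0=\omega$ and $Y_0=Y$. Given $\omega^j$, let $C=Y_jS$ and let $\mathcal P$ be the instrument associated with $\omega^j_{XC}$. Apply it to $C$ to obtain $\omega^{j+1}$, and put $Y_{j+1}=Y_jX'$. The original register $X$ is not touched.

*Each round lowers the entropy of $S$.* The marginal $\omega^{j+1}_{X'C}$ equals $\omega^j_{XC}$. Thus every round preserves the marginal on $YS$, and

$$
H(S|Y_{j+1})_{\omega^{j+1}}=H(S|Y_j)_{\omega^j}-I(X:S|Y_j)_{\omega^j}.
$$

These conditional entropies are nonnegative because $Y_j$ is classical. For every $J$ there is therefore a $j<J$ with

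$$
I(X:S|Y_j)_{\omega^j}\le H(S)_\omega/J. \tag{3.2}
$$

*Each round barely affects single sites.* For $i\notin T$, put $\gamma_i^j:=I(X:G_i|Y_jS)_{\omega^j}$. The instrument does not depend on $i$, so (2.1) gives, for all such $i$ simultaneously,

$$
\big\|\omega^{j+1}_{X'CG_i}-\omega^j_{XCG_i}\big\|_1\le2\sqrt{\gamma_i^j}. \tag{3.3}
$$

Data processing gives $H(G_i|XX'C)_{\omega^{j+1}}\ge H(G_i|XC)_{\omega^j}$. Hence

$$
\gamma_i^{j+1}\le H(G_i|X'C)_{\omega^{j+1}}-H(G_i|XC)_{\omega^j}. \tag{3.4}
$$

The right side compares exactly the two states in (3.3), and the photon number of $G_i$ never changes.

Suppose $\sum_i\gamma_i^j=o(n)$. By Cauchy–Schwarz, the distances in (3.3) sum to $o(n)$. Then (2.2) and (3.4) give $\sum_i\gamma_i^{j+1}=o(n)$. The induction starts from (3.1).

Tracing out in (3.3), we obtain for every fixed $J$

$$
\max_{j\le J}\ \sum_{i}\|\omega^j_{B_iG_i}-\omega_{B_iG_i}\|_1=o(n). \tag{3.5}
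$$

The sites in $T$ contribute zero, since their $B_iG_i$ lies in $S$.

Now let $J\to\infty$ slowly enough along the sequence that (3.5) still holds, and stop at the index $j$ given by (3.2). Since $H(S)_\omega=O(n)$, the state $\tau=\omega^j$ has all three properties. ∎

The next lemma is the only place where condition (a) or (b) is used. Its proof is in Appendix A.1.

**Lemma 4 (Few defects).** *Let $\rho,\tau$ be admissible states on $B^nG^nF^n$ with $\operatorname{def}(\rho)=0$. Suppose that $\sum_i\|\tau_{B_iG_i}-\rho_{B_iG_i}\|_1=o(n)$, and that $\tau_{G_iF_i}=\rho_{G_iF_i}$ for all but $o(n)$ sites. Then $\operatorname{def}(\tau)=o(n)$.*

The third lemma brings in the quantum capacity.

**Lemma 5 (Entropy gain).** *Let $|T|=o(n)$ and $S=B^nG_T$. Let $\sigma_{ZB^nG^nF^n}$ be admissible and classical on $Z$. Let $\tau$ result from applying to $S$ a channel that may depend on $Z$. If $\tau$ is admissible and $\operatorname{def}(\tau)=o(n)$, then*

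$$
H(S|Z)_\tau\le H(S|Z)_\sigma+nQ+o(n).
$$

*Proof.* For each value of $Z$, decompose the state of $B^nG^nF^n$ in $\sigma$ into pure states, with label $Z'$. Put $\hat Z=ZZ'$ and $\bar S=G_{T^c}F^n$. Data processing gives $I(Z':S|Z)_\tau\le I(Z':S|Z)_\sigma$. Therefore

$$
\begin{aligned}
H(S|Z)_\tau-H(S|Z)_\sigma&\le H(S|\hat Z)_\tau-H(S|\hat Z)_\sigma\\
&\overset{\rm(i)}=H(S|\hat Z)_\tau-H(\bar S|\hat Z)_\tau\\
&\overset{\rm(ii)}\le H(B^n|\hat Z)_\tau-H(G^nF^n|\hat Z)_\tau+2H(G_T)_\tau .
\end{aligned} \tag{3.6}
$$

In (i), $\sigma$ is pure on $S\bar S$ given $\hat Z$, and the channel does not act on $\bar S$. Step (ii) is subadditivity. The last term is $o(n)$ by (2.3).

We now remove the defects. Fix an input vector $|0\rangle$, the vacuum in the optical setting, and define a one-site channel by

$$
\mathcal R(\xi):=\Pi\xi\Pi+\operatorname{Tr}[(1-\Pi)\xi]\;V|0\rangle\langle0|V^\dagger .
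$$

It does not increase the photon number of a site, because $\Pi$ commutes with that number.

Let $\tau^{(i)}=\mathcal R_1\cdots\mathcal R_i(\tau)$ and $q_i=\operatorname{Tr}[\tau(1-\Pi_i)]$. The maps $\mathcal R_i$ commute, so contractivity and the gentle measurement lemma give

$$
\|\tau^{(i)}-\tau^{(i-1)}\|_1\le\|\mathcal R_i(\tau)-\tau\|_1\le3\sqrt{q_i}.
$$

These distances sum to $o(n)$.

The states $\tau^{(i)}$ and $\tau^{(i-1)}$ agree once site $i$ is traced out. Their values of $H(B^n|\hat Z)$ thus differ by the same amount as their values of $H(B_i|B_{[n]\setminus i}\hat Z)$. By (2.2), passing from $\tau$ to $\tau^{(n)}$ changes $H(B^n|\hat Z)$ by $o(n)$. The same holds for $H(G^nF^n|\hat Z)$.

Finally, $\tau^{(n)}$ is admissible and has no defects. By (2.4), the right side of (3.6) is at most $nQ+o(n)$. ∎

*Proof of Theorem 1.* Suppose the theorem fails for some $\epsilon$. Then there is a sequence of counterexamples whose outputs $\omega=V^{\otimes n}\rho V^{\dagger\otimes n}$ satisfy $I(X:G^n|WB^n)_\omega=o(n)$.

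Apply Lemma 3 with $Y=W$. The marginals on $S$ and on its complement are both unchanged, so $\tau$ is admissible. For $i\notin T$ the system $G_iF_i$ is untouched, so Lemma 4 gives $\operatorname{def}(\tau)=o(n)$.

Discard $Y'$ and apply Lemma 5 with $Z=XW$. Since $H(S|W)_\tau=H(S|W)_\omega$, this yields

$$
I(X:WS)_\tau\ge I(X:WS)_\omega-nQ-o(n).
$$

Consequently,

$$
\begin{aligned}
I(X:WY')_\tau&=I(X:WY'S)_\tau-I(X:S|WY')_\tau\\
&\ge I(X:WS)_\tau-o(n)\\
&\ge I(X:WB^n)_\omega-nQ-o(n)\\
&=I(X:WE^n)-nQ-o(n).
\end{aligned}
$$

As $WY'$ is the outcome of a measurement on $WE^n$, this is a contradiction. ∎

Theorem 2 needs two further lemmas, both for the finite setting with $n\to\infty$. The first removes Bob's decoding error. The second lets us condition on the event that Eve fails. They are proved in Appendices A.2 and A.3.

**Lemma 6 (Removing the decoding error).** *Consider protocols as in Theorem 2 for which $p:=1-\varepsilon_{\rm dec}$ is bounded away from zero. There are states $\rho'_{MWA^n}$, classical on $MW$, such that*

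$$
\Big\|\sqrt{\rho_{MWA^n}}\sqrt{\rho'_{MWA^n}}\Big\|_1\ge\sqrt p,\qquad H(M|WB^n)_{\rho'}=o(n).
$$

**Lemma 7 (Flattening).** *Let $\rho_{MWB^nG^nF^n}$ be classical on $MW$. There is a projective measurement on $B^n$, controlled by $W$ and with outcome $k$, whose resulting state $\omega$ satisfies the following, where $Y=(W,k)$.*

1. $\sum_i\|\omega_{B_iG_i}-\rho_{B_iG_i}\|_1=o(n)$.
2. $H(M|YB^n)_\omega\le H(M|WB^n)_\rho+o(n)$.
3. *If states $\alpha,\beta\le\omega_{YB^n}/c$ are classical on $Y$ and have the same $Y$-marginal, then $|H(\alpha)-H(\beta)|\le2\sqrt n+\log(1/c)$.*

*Proof of Theorem 2.* We first assume $H(M|WB^n)=o(n)$ and construct a list that contains $M$ with probability tending to one.

Eve applies the measurement of Lemma 7 and obtains $\omega$. Since $M$ is classical,

$$
I(M:G^n|YB^n)_\omega\le H(M|YB^n)_\omega=o(n).
$$

She then applies the instrument of Lemma 3 and obtains $\tau$. Comparing $\tau$ with the original channel output, Lemma 4 gives $\operatorname{def}(\tau)=o(n)$.

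Her list consists of the values $m$ with $\Pr[M=m|YY']\ge\mathrm e^{-nr}$. Let $\mathcal E$ be the event that it misses $M$, and put $c=\Pr[\mathcal E]$. Suppose that $c$ is bounded away from zero along a subsequence. Let $\tau'\le\tau/c$ be the state conditioned on $\mathcal E$. We bound $H(M|YS)_{\tau'}$ from both sides.

*Lower bound.* Conditioning on $\mathcal E$ divides the posterior probabilities by $\Pr[\mathcal E|YY']$. Under $\tau'$, the mean of $1/\Pr[\mathcal E|YY']$ is at most $1/c$. Jensen's inequality therefore gives

$$
H(M|YY')_{\tau'}\ge nr-\log(1/c).
$$

The event $\mathcal E$ is determined by $MYY'$, so $c\,I(M:S|YY')_{\tau'}\le I(M:S|YY')_\tau=o(n)$. Hence

$$
H(M|YS)_{\tau'}\ge H(M|YY'S)_{\tau'}\ge nr-o(n). \tag{3.7}
$$

*Upper bound.* For fixed $(m,y)$, sum the instrument over the outcomes $y'$ for which $\mathcal E$ occurs. The result is a completely positive, trace-nonincreasing map on $S$. It can be written as $\Phi_{my}(\sqrt{\Lambda_{my}}\,\cdot\,\sqrt{\Lambda_{my}})$, with a channel $\Phi_{my}$ and $0\le\Lambda_{my}\le1$. Define

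$$
\Lambda:=\sum_{m,y}|my\rangle\langle my|\otimes\Lambda_{my},\qquad
\sigma:=\frac{\sqrt\Lambda\,\omega\sqrt\Lambda}{c},\qquad
\alpha:=\frac{\sqrt{\omega_{MYS}}\,\Lambda\sqrt{\omega_{MYS}}}{c}.
$$

The states $\sigma_{MYS}$ and $\alpha$ have the same spectrum, and both have the same $MY$-marginal as $\tau'$. Also $\operatorname{def}(\tau')\le\operatorname{def}(\tau)/c=o(n)$. Lemma 5, applied to $\sigma$ with $Z=MY$, gives

$$
H(MYS)_{\tau'}\le H(MYS)_\alpha+nQ+o(n). \tag{3.8}
$$

We have $c\alpha\le\omega_{MYS}$. The conditional entropy of a classical variable is concave and nonnegative, so

$$
c\,H(M|YS)_\alpha\le H(M|YS)_\omega=o(n). \tag{3.9}
$$

Both $\alpha_{YB^n}$ and $\tau'_{YB^n}$ are at most $\omega_{YB^n}/c$, the latter by Lemma 3(1). Lemma 7(3) and (2.3) then give

$$
H(YS)_\alpha=H(YS)_{\tau'}+o(n). \tag{3.10}
$$

Together, (3.8)–(3.10) show that $H(M|YS)_{\tau'}\le nQ+o(n)$. This contradicts (3.7), so $c\to0$.

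Now consider general protocols. It suffices to treat subsequences on which $p=1-\varepsilon_{\rm dec}$ is bounded away from zero. Eve uses the measurement and list just constructed for the state $\rho'$ of Lemma 6. Let $s'$ and $s$ be her success probabilities on $\rho'$ and on the true state $\rho$. Then $s'\to1$, and monotonicity of the fidelity gives

$$
\sqrt p\le\sqrt{ss'}+\sqrt{(1-s)(1-s')}\le\sqrt s+o(1).
$$

Thus $s\ge p-o(1)$.

A uniform variable independent of Eve's outcome lies in her list with probability at most $\mathrm e^{nr}/|\mathcal M|$. So $\varepsilon_{\rm leak}\ge s-\mathrm e^{nr}/|\mathcal M|$, and choosing $Q<r<R$ proves the last claim. ∎

## 4. Application: locking capacities of quantum channels

**Theorem 8 (Locking capacity).** *If the channels are finite-dimensional and Eve dominates Bob, then $L(\mathcal N_B,\mathcal N_E)=Q(\mathcal N_B)$. In particular, $L_{\rm s}(\mathcal N)=Q(\mathcal N)$ for every finite-dimensional channel $\mathcal N$.*

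*Proof.* The converse is Theorem 2. We recall the achievability argument of [6]. By [5], a uniform $m$-bit message can be encoded into $m+O(\log(1/\varepsilon))$ qubits using $O(\log(1/\varepsilon))$ key bits, so that it is decodable with the key and every measurement without the key has leakage at most $\varepsilon$. Take $\varepsilon=1/n$ and send these qubits with a quantum code of rate below $Q(\mathcal N_B)$. Any measurement of Eve induces a measurement on the locked qubits. ∎

Recall that $\mathcal N$ is *antidegradable* if $\mathcal N=\mathcal G\circ\mathcal N^c$ for some channel $\mathcal G$. Such channels have zero quantum capacity, so Theorem 8 gives $L_{\rm s}=0$ for all finite-dimensional ones. Their weak locking capacity can be positive [7], but an arbitrarily small amount of replacement noise destroys it.

**Corollary 9 (Weak locking over antidegradable channels).** *Let $\mathcal N_0$ be a finite-dimensional antidegradable channel, $\sigma$ an output state, and $0<\gamma\le1$. Then*

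$$
\mathcal N=(1-\gamma)\mathcal N_0+\gamma\,\sigma\operatorname{Tr}[\,\cdot\,]
$$

*has $L_{\rm w}(\mathcal N)=0$, and the strong converse holds at every positive rate. The same is true for the qubit amplitude damping channel with transmissivity $\eta<1/2$.*

*Proof.* The channel $\mathcal N$ is a post-processing of $\mathcal N_0$. Hence $\mathcal N^c$ can simulate $\mathcal N_0^c$, and therefore $\mathcal N_0$. Write $\mathcal N_0=\mathcal G\circ\mathcal N^c$. Then $\mathcal N=\mathcal D\circ\mathcal N^c$ with $\mathcal D=(1-\gamma)\mathcal G+\gamma\sigma\operatorname{Tr}$.

If $\mathcal D$ has Kraus operators $D_a$, the entries of $\mathcal D^c(\xi)$ are $\operatorname{Tr}[\xi D_b^\dagger D_a]$. Here the $D_a$ can be chosen to include nonzero multiples of $|v\rangle\langle j|$, for a fixed vector $v$ and all basis vectors $j$. Their products span all matrices, so (b) holds.

For amplitude damping, take $\mathcal D$ to be amplitude damping with transmissivity $\eta/(1-\eta)<1$. Its complement is amplitude damping with positive transmissivity, which is injective.

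In both cases $Q(\mathcal N)=0$, and Theorem 2 applies. ∎

The first family contains every interior point of the convex set of antidegradable channels with given dimensions. It also contains the erasure channels with erasure probability $q>1/2$. For erasure and amplitude damping the threshold $1/2$ is sharp, since the quantum capacity is positive on its other side.

*Remark 4.1.* Send a uniformly chosen vector from two mutually unbiased bases through the $d$-dimensional erasure channel. By [3],

$$
I(X:B)-I_{\rm acc}(X:E)=\big(1-\tfrac32q\big)\log d .
$$

For $1/2<q<2/3$, the upper bound of [6] is therefore positive while $L_{\rm w}=0$.

## 5. Application: privacy amplification and classical-quantum wiretap coding

Let Alice, Bob, and Eve share $n$ copies of a finite-dimensional source

$$
\rho_{XBE}=\sum_xp(x)|x\rangle\langle x|\otimes\rho_{BE}^x .
$$

Alice computes a key $M$ and a public message $W$ from $X^n$, her private randomness, and a secret of $o(n)$ bits shared with Bob. This covers one-way information reconciliation followed by any hash function, including one with a short secret seed as in [7].

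**Corollary 10 (Eve reads the key).** *Suppose that $\rho_B^x=\mathcal D(\rho_E^x)$ for all $x$, where $\mathcal D^c$ is injective. For every such sequence of protocols with $\log|\mathcal M|=O(n)$ and every $r>0$, Eve can produce a list of at most $\mathrm e^{nr}$ values that contains the key with probability at least $1-\varepsilon_{\rm dec}-o(1)$. The same holds for arbitrary codes of bounded rate, with an $o(n)$-bit secret key, on the wiretap channel $x\mapsto\rho^x_{BE}$.*

*Proof.* Take $\mathcal N_E(\xi)=\sum_x\langle x|\xi|x\rangle\rho_E^x$ and $\mathcal N_B=\mathcal D\circ\mathcal N_E$, and let $A^n$ hold $X^n$. The channel $\mathcal N_B$ is entanglement breaking, so $Q=0$. Apply Theorem 2. ∎

Under this degradation assumption, the failure detected by the trace distance is an actual disclosure of the key, whichever hash function or code is used.

## 6. Application: the pure-loss channel

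Optical locking was proposed in [8] as a *quantum enigma machine*. We allow arbitrary encodings, entangled across modes, whose mean total photon number is at most $nN$.

**Theorem 11 (Locking over a lossy optical channel).** *Let $0\le\eta_B<\eta_E\le1$ and $N<\infty$, and let $Q$ be as in the optical setting. Consider protocols of rate $R>Q$ that obey the photon constraint and have $\log\dim K=o(n)$ and $\varepsilon_{\rm dec}\to0$. Then*

$$
\liminf_{n\to\infty}\varepsilon_{\rm leak}\ge1-Q/R .
$$

*Under this constraint, the pure-loss channel of transmissivity $\eta<1$ therefore has*

$$
L_{\rm s}=\max\{0,\ g(\eta N)-g((1-\eta)N)\},\qquad\text{and}\qquad L_{\rm w}=0\ \text{ if }\eta<\tfrac12 .
$$

*Proof.* For each $n$, let Alice test whether the total photon number exceeds a large cutoff, and send the vacuum if it does. The input becomes admissible. For a large enough cutoff, $\varepsilon_{\rm dec}$ and $\varepsilon_{\rm leak}$ change by at most $1/n$.

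By Fano's inequality,

$$
I(M:WE^n)-I(M:WB^n)\le H(M|WB^n)\le H(M|WKB^n)+2\log\dim K=o(n).
$$

Theorem 1 gives a measurement with $H(M|Y)\le nQ+o(n)$. For $Q<r<R$, Markov's inequality shows that the list $\{m:\Pr[M=m|Y]\ge\mathrm e^{-nr}\}$ contains $M$ with probability at least $1-Q/r-o(1)$. As in Theorem 2, this gives $\varepsilon_{\rm leak}\ge1-Q/r-o(1)$. Now let $r\uparrow R$.

For the capacities, take $\eta_B=\eta$, with $\eta_E=1$ for $L_{\rm s}$ and $\eta_E=1-\eta$ for $L_{\rm w}$. Achievability follows as in Theorem 8, using the energy-constrained quantum codes of [20]. ∎

In this model, an eavesdropper who collects the lost light defeats every such scheme of positive rate once more than half of the light is lost.

## 7. Conclusions

For finite-dimensional channels, locking classical messages against an eavesdropper who holds the input is possible at the same rates as transmitting qubits. Above the quantum capacity, a measurement exposes the message essentially whenever Bob can decode it. The same conclusion holds when Bob's output is degraded from Eve's by a channel with injective complement.

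Several questions remain. Unlike the bound of [1], our strong converse carries no exponent, and the dependence of $\delta$ on $\epsilon$ in Theorem 1 is only qualitative. The optical result assumes a vanishing decoding error. We do not treat two-way communication, or weak locking for channels that do not satisfy the domination condition.

## Appendix A. Auxiliary Proofs

### A.1. Proof of the defect bound

*Proof of Lemma 4.* First let $\alpha,\beta$ be states of one site $BGF$, with $\beta$ supported on the range of $V$. We claim that $\alpha_{BG}=\beta_{BG}$ and $\alpha_{GF}=\beta_{GF}$ imply $\alpha=\beta$.

Under (a) this holds because $F$ is trivial. Under (b), the first equality shows that $\alpha_{BG}$ is supported on the range of $U$. Thus $\alpha=U\tilde\alpha U^\dagger$ and $\beta=U\tilde\beta U^\dagger$ for states $\tilde\alpha,\tilde\beta$ on $EF$. The second equality reads $(\mathcal D^c\otimes\mathrm{id}_F)(\tilde\alpha-\tilde\beta)=0$. Applying injectivity to each matrix block with respect to $F$ proves the claim.

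Next we show that for every $\theta>0$ there is a $c_\theta$ with

$$
\operatorname{Tr}[\alpha(1-\Pi)]\le\theta(1+e)+c_\theta\|\alpha_{BG}-\beta_{BG}\|_1 \tag{A.1}
$$

whenever $\beta$ is supported on the range of $V$, $\alpha_{GF}=\beta_{GF}$, and both states have mean photon number at most $e$.

This is trivial for $e\ge1/\theta$. If no $c_\theta$ existed, there would be a sequence of such pairs with $e<1/\theta$, $\operatorname{Tr}[\alpha(1-\Pi)]>\theta$, and $\|\alpha_{BG}-\beta_{BG}\|_1\to0$. One-site states of bounded mean photon number form a compact set in trace norm. A limit point would contradict the claim.

Now sum (A.1) over the sites with $\tau_{G_iF_i}=\rho_{G_iF_i}$, and bound each remaining term by one. This gives $\operatorname{def}(\tau)\le\theta(1+2N)n+o(n)$ for every $\theta>0$. ∎

### A.2. Proof of the error removal lemma

*Proof of Lemma 6.* Purify the subnormalized state of $WKA^n$ belonging to $M=m$ by a vector $\psi_m$ on $WKA^nA'$, where $A'$ contains a copy of $W$. For a family $v=(v_m)$, write $\|v\|^2=\sum_m\|v_m\|^2$. Then $\|\psi\|=1$.

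Let $\{\Theta_m\}$ be Bob's decoder on $C:=WKB^n$. We may take it block diagonal in $W$. Define

$$
v_m:=\Theta_mV^{\otimes n}\psi_m,\qquad\phi_m:=V^{\dagger\otimes n}v_m,\qquad a:=\|\phi\| .
$$

Then $\langle\psi,\phi\rangle=p$. Since $0\le V^{\dagger\otimes n}\Theta_mV^{\otimes n}\le1$, we have $p\le a\le\sqrt p$.

Let $\rho'$ be the state $a^{-2}\sum_m|m\rangle\langle m|\otimes|\phi_m\rangle\langle\phi_m|$. Its marginal on $MWA^n$ is classical on $MW$. By Uhlmann's theorem, its fidelity with $\rho_{MWA^n}$ is at least $p/a\ge\sqrt p$. Its channel output is described by the family $\Pi^{\otimes n}v/a$.

Regard vectors on $C\otimes G^nF^nA'$ as matrices with rows indexed by $C$, and define the norm

$$
\nu(u):=\max_{\sigma_C}\sum_m\|\sqrt{\sigma_C}\,u_m\|_1,
$$

where $\sigma_C$ ranges over states. It has three properties.

- If $\|u\|=1$, then $2\log\nu(u)$ is the conditional max-entropy of $\sum_m|m\rangle\langle m|\otimes u_mu_m^\dagger$. It is at least $H(M|C)$ [21].
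- For $O$ acting on $C$ and $O'$ acting on the other factor, $\nu((O\otimes O')u)\le\|O\|\|O'\|\,\nu(u)$. This follows from $\|\sqrt\sigma\,Ou_m\|_1=\|\sqrt{O^\dagger\sigma O}\,u_m\|_1$ and Hölder's inequality.
- By Cauchy–Schwarz, $\nu(v)\le\max_\sigma\sum_m\sqrt{\operatorname{Tr}[\sigma\Theta_m^2]}\,\|\psi_m\|\le1$.

Put $d=\dim B$ and $\Delta=\sum_i(1-\Pi_i)$. Expanding each $1-\Pi_i$ in the $d^2$ matrix units of $B_i$ gives $\nu(\Delta u)\le nd^2\,\nu(u)$.

Let $k=\lceil n^{2/3}\rceil$, let $\mathrm{Ch}_k$ be the Chebyshev polynomial of degree $k$, and set

$$
f(t):=\mathrm{Ch}_k\Big(\frac{n+1-2t}{n-1}\Big)\Big/\mathrm{Ch}_k\Big(\frac{n+1}{n-1}\Big).
$$

The denominator is at least $\frac12\big(\frac{\sqrt n+1}{\sqrt n-1}\big)^k$. Hence $f(0)=1$ and $|f|\le2\mathrm e^{-2k/\sqrt n}$ on $[1,n]$. The spectrum of $\Delta$ lies in $\{0,1,\dots,n\}$, so

$$
\|f(\Delta)-\Pi^{\otimes n}\|\to0 .
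$$

Also $f(t)=\prod_{l=1}^k(1-t/t_l)$ with all $t_l\in[1,n]$. Therefore $\nu(f(\Delta)v)\le(1+nd^2)^k$.

Since $a$ is bounded away from zero, the state described by the normalized family $f(\Delta)v$ satisfies

$$
H(M|C)\le2k\log(1+nd^2)+O(1)=o(n).
$$

This state is $o(1)$-close to the output of $\rho'$. As $\log|\mathcal M|=O(n)$, the Alicki–Fannes inequality [18] gives $H(M|C)_{\rho'}=o(n)$. Removing $K$ from the conditioning costs at most $2\log\dim K=o(n)$. ∎

### A.3. Proof of the flattening lemma

*Proof of Lemma 7.* Fix a value $w$, let $\xi$ be the state of $B^n$ given $W=w$, and put $d=\dim B$. For an offset $u\in[0,\sqrt n)$, define

$$
k(\lambda):=\Big\lfloor\frac{u-\log\lambda}{\sqrt n}\Big\rfloor .
$$

Let $P_k$ project onto the eigenvectors of $\xi$ whose eigenvalue $\lambda>0$ has $k(\lambda)=k$. The measurement is $\{P_k\}$, completed by the projector onto the kernel of $\xi$.

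*Property 1.* Put $\Gamma=\sum_k|k\rangle\otimes P_k$. Define $\Gamma_i$ in the same way from $\xi_i:=1_{B_i}\otimes\operatorname{Tr}_{B_i}\xi$.

Draw a pair of eigenvalues from the Nussbaum–Szkoła distribution [22]

$$
\Pr[\lambda,\mu]=\lambda\operatorname{Tr}[E_\lambda E'_\mu],
$$

where $E_\lambda$ and $E'_\mu$ are the eigenprojectors of $\xi$ and $\xi_i$. Expanding the square gives

$$
\|(\Gamma-\Gamma_i)\sqrt\xi\|_2^2=2\Pr[k(\lambda)\ne k(\mu)]. \tag{A.2}
$$

We have $\mathbb E[\mu/\lambda]\le\operatorname{Tr}\xi_i=d$. Since $\xi\le d\,\xi_i$, we also have $\mathbb E[\lambda/\mu]=\operatorname{Tr}[\xi^2\xi_i^{-1}]\le d$. Using $|\log x|\le\log(x+1/x)$ and Jensen's inequality, we obtain $\mathbb E|\log(\lambda/\mu)|\le\log(2d)$.

For a uniformly random offset, the mean of (A.2) is thus at most $2\log(2d)/\sqrt n$. For each $w$, choose $u$ so that the average of (A.2) over $i$ obeys this bound.

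The operator $\Gamma_i$ is isometric on the support of $\xi$ and does not act on site $i$. It therefore preserves the marginal on $B_iG_i$. So $\Gamma$ changes that marginal by at most $2\|(\Gamma-\Gamma_i)\sqrt\xi\|_2$ in trace norm. Summing over $i$ and averaging over $w$ gives $O(n^{3/4})$.

*Property 2.* The measurement commutes with $\xi$, so $H(YB^n)_\omega=H(WB^n)_\rho$. A projective measurement does not increase the entropy of the conditional state on average. Hence

$$
H(MYB^n)_\omega\le H(MWB^n)_\rho+H(k|W).
$$

Given $w$, the nonnegative integer $k$ has mean at most $1+\sqrt n\log d$. Thus $H(k|W)=O(\log n)$.

*Property 3.* On the block $Y=(w,k)$ of its support, $-\log\omega_{YB^n}$ is within $\sqrt n$ of the scalar $k\sqrt n-\log p(w)$. Since $\alpha$ and $\beta$ have the same $Y$-marginal, the numbers $-\operatorname{Tr}[\alpha\log\omega_{YB^n}]$ and $-\operatorname{Tr}[\beta\log\omega_{YB^n}]$ differ by at most $2\sqrt n$. They exceed $H(\alpha)$ and $H(\beta)$ by the relative entropies of $\alpha$ and $\beta$ with respect to $\omega_{YB^n}$. Both relative entropies lie in $[0,\log(1/c)]$. ∎
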